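# When Can a Co-adapted Coupling Beat Sticky Coupling as a Control Variate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darshan, Eberle and Stoltz showed that sticky coupling lowers the variance of the finite difference estimator of a transport coefficient from order $\eta^{-2}$ to order $\eta^{-1}$, where $\eta$ is the size of the forcing. We ask whether another co-adapted coupling can do better. We consider Euler–Maruyama discretizations, at a fixed small time step, of diffusions with additive noise and a smooth Lipschitz drift that is contractive outside a ball. Let $\rho$ be the best factor by which the unforced chain contracts a Kantorovich distance built on a *geodesic* distance. If $\rho<1$, a Markovian coupling gains a power of $\eta$ over the sticky bound. If $\rho>1$, then for a set of forcings that is open and dense in the uniform norm, every co-adapted coupling has variance at least $c/\eta$, summed over $d+1$ explicit observables. The case $\rho=1$ is left open. In dimension one, $\rho<1$ always holds. In every dimension $d\geqslant2$ and at every temperature, there are potentials with three traps for which $\rho>1$. For these potentials we also prove the lower bound in continuous time, for all smooth bounded forcings outside a hyperplane.

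## 1 Introduction

Transport coefficients measure how the steady state of a system reacts to a weak external force. In nonequilibrium molecular dynamics they are approximated by simulating the system with a forcing of size $\eta$ and dividing a time average by $\eta$; see the review [2]. The division multiplies the variance by $\eta^{-2}$. One remedy is to subtract the same time average along an unforced trajectory, coupled to the forced one so that the two stay close.

Darshan, Eberle and Stoltz [5, 6] analyzed two such couplings. If the drift is contractive everywhere, synchronous coupling gives a bounded variance. If it is contractive only at infinity, the sticky coupling of [7, 10] gives a variance of order $\eta^{-1}$. Is this remaining factor a defect of sticky coupling, or a property of the dynamics?

We show that both cases occur and that a geometric quantity separates them. The analysis of sticky coupling rests on distances $f(|x-y|)$ with $f$ concave [8, 9], and these are not geodesic. If the chain also contracts a geodesic distance, rare long separations can be traded for frequent short ones, and the variance improves by a power of $\eta$. If every geodesic distance is expanded somewhere by a fixed factor, the order $\eta^{-1}$ is optimal for generic forcings (Theorem 1).

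The second case arises when the landscape branches. Suppose one trajectory sits in one of three traps and the other is just outside it. If the second trajectory forgets its position before being trapped, it ends in a different trap with probability about $2/3$. For a geodesic distance and a suitable starting pair, this at least doubles the separation, and $2\cdot\frac23>1$ (Theorems 2 and 3).

The closest earlier results concern particular couplings. Besides [5, 6], these are the moment bounds for the tangent process in [1] and the criteria for $L^p$ contraction of synchronous coupling in [13]. Couplings are optimized for the variance of sampling estimators in [14], and limitations of Markovian couplings for the total variation decay of kinetic Langevin dynamics are proved in [3]. We know of no published lower bound, in the setting of [5, 6], that holds for all co-adapted couplings.

Several ideas are borrowed. The number $1-\rho$ is Ollivier's coarse Ricci curvature [15], optimized over geodesic distances. Pulling back a Wasserstein distance to a length structure goes back to Gigli and Mantegazza [11]. The one-dimensional change of distance follows Chen and Wang [4]. The role of three branches was suggested by Tsirelson's theorem on triple points [17].

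**Outline.** Section 2 introduces the estimators and compares their variance with the mean square distance between the trajectories. Section 3 states and proves the dichotomy. Section 4 treats dimension one and landscapes with three traps. Section 5 lists what remains open.

## 2 Linear Response and Coupling Based Estimators

### 2.1 Definition of the Dynamics

For $\beta>0$ and small $\eta\geqslant0$, the dynamics on $\mathbb R^d$ is

$$dX_t=(b+\eta F)(X_t)\,dt+\sqrt{2/\beta}\,dW_t. \tag{1}$$

We write $\mathcal L_\eta$ for its generator, $\mathcal P^\eta_t$ for its semigroup and $\nu_\eta$ for its invariant probability measure. The following assumption is in force throughout.

**Assumption 1.** The drift $b$ is smooth and its derivatives of order at least one are bounded. There are $m>0$ and $M\geqslant0$ such that $\langle z,\nabla b(x)z\rangle\leqslant-m|z|^2$ for $|x|\geqslant M$. The forcing $F$ belongs to the space $\mathscr F$ of smooth vector fields that are bounded together with all their derivatives.

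We give $\mathscr F$ the topology of the norm $\|F\|_\infty$. Assumption 1 implies the contractivity at infinity required in [5, 6].

Set $\sigma=\sqrt{2\Delta t/\beta}$ and $\psi_\eta=\mathrm{id}+\Delta t\,(b+\eta F)$. Let $Qu(x)=\mathbb E\,u(x+\sigma G)$, with $G$ a standard Gaussian vector. The Euler–Maruyama kernel is $P_\eta u=(Qu)\circ\psi_\eta$. We abbreviate $P=P_0$ and $\psi=\psi_0$.

We fix $\Delta t$ small enough, in terms of $b$ and $\beta$ only, for the following to hold. First, $\Delta t\|\nabla b\|_\infty\leqslant1/2$, so $\psi$ is a bi-Lipschitz diffeomorphism. Second, $\|\nabla\psi(x)\|\leqslant a<1$ for $|x|\geqslant M$. Third, for all small $\eta$,

$$\operatorname{Lip}(P_\eta^nu)\leqslant Ce^{-cn}\operatorname{Lip}(u). \tag{2}$$

This last bound follows from [9, Theorem 2.12]: for a Lipschitz drift that is contractive at infinity and a small step, the Euler kernel strictly contracts the Kantorovich distance built on a distance equivalent to the Euclidean one.

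Since $|\psi_\eta(x)|\leqslant a|x|+C$, each moment of the chain is bounded uniformly in time and in small $\eta$. We write $\pi_\eta$ for its invariant measure.

**Notation.** The constants $c,C>0$ may depend on $b,\beta,F,\Delta t$ and the initial point. They never depend on $\eta$, the simulation length or the coupling. The constants $K_0,K_1$ are also independent of $F$.

For a 1-Lipschitz function $u$, Gaussian smoothing gives

$$\begin{gathered}\nabla Pu=\nabla\psi^{\top}(Q\nabla u)\circ\psi,\qquad \|\nabla^2Qu\|_\infty+\|\nabla^2Pu\|_\infty\leqslant C,\\ \|P_\eta u-Pu\|_\infty\leqslant\eta\Delta t\|F\|_\infty,\qquad \operatorname{Lip}(P_\eta u-Pu)\leqslant C\eta.\end{gathered} \tag{3}$$

For bounded $u$ we have

$$|\pi_\eta(u)-\pi_0(u)|\leqslant K_0\,\eta\|F\|_\infty\|u\|_\infty. \tag{4}$$

Indeed, the difference equals $\sum_{n\geqslant0}\pi_\eta((P_\eta-P)P^nu)$. The term $n=0$ is bounded using the total variation distance between two Gaussians. The others are bounded using (2), (3) and $\operatorname{Lip}(Pu)\leqslant C\|u\|_\infty$.

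### 2.2 Variance of Coupling Based Estimators

A *co-adapted coupling* is a process $(X_k,Y_k)$, adapted to some filtration $(\mathcal F_k)$, such that given $\mathcal F_k$ the laws of $X_{k+1}$ and $Y_{k+1}$ are $P_\eta(X_k,\cdot)$ and $P(Y_k,\cdot)$. We take $X_0=Y_0=x_0$. The coupling may depend on $\eta$, on the whole past and on extra randomness. Synchronous, reflection and sticky couplings are co-adapted, and so are their hybrids.

For an observable $R$ and $\eta>0$, the estimator of [5, 6] is

$$\widehat\Psi_{\eta,N}(R)=\frac1{\eta N}\sum_{k=0}^{N-1}\big[R(X_k)-R(Y_k)\big].$$

Its expectation does not depend on the coupling, so only the variance is at stake. Our lower bounds use $d+1$ smooth Lipschitz observables:

$$g_0(x)=\sqrt{1+|x|^2},\qquad g_i(x)=x_i\quad(1\leqslant i\leqslant d),\qquad R_i=\frac{g_i-Pg_i}{\Delta t}.$$

Thus $R_i=-b_i$ for $i\geqslant1$. Define

$$\mathcal V_N=N\sum_{i=0}^d\operatorname{Var}\widehat\Psi_{\eta,N}(R_i),\qquad \mathcal D_N=\frac1N\sum_{k=1}^N\mathbb E|X_k-Y_k|^2 .$$

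**Proposition 1.** *For small $\eta>0$, every co-adapted coupling and every 1-Lipschitz $R$,*

$$\eta^2N\operatorname{Var}\widehat\Psi_{\eta,N}(R)\leqslant C\big(\mathcal D_N+\eta^2+N^{-1}\big),\qquad \mathcal D_N\leqslant C\big(\eta^2\mathcal V_N+\eta^2+N^{-1}\big).$$

### 2.3 Proof of Proposition 1

For a Lipschitz function $g$, let $\mathcal M^g$ be the martingale whose increments are $g(X_{k+1})-g(Y_{k+1})$, centered given $\mathcal F_k$. Then

$$\eta N\,\widehat\Psi_{\eta,N}(g-Pg)=\mathcal M^g_N+\sum_{k=0}^{N-1}(P_\eta g-Pg)(X_k)-\big[g(X_N)-g(Y_N)\big].$$

By (2), the Poisson equation for $P_\eta$ with Lipschitz data $f$ has a $C\operatorname{Lip}(f)$-Lipschitz solution. The usual martingale decomposition therefore gives $\operatorname{Var}\sum_{k<N}f(X_k)\leqslant CN\operatorname{Lip}(f)^2$. Together with (3), this yields

$$\Big|\eta\big(N\operatorname{Var}\widehat\Psi_{\eta,N}(g-Pg)\big)^{1/2}-N^{-1/2}\|\mathcal M^g_N\|_{L^2}\Big|\leqslant C\operatorname{Lip}(g)\big(\eta+N^{-1/2}\big). \tag{5}$$

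For the first inequality, take $g=\sum_{n\geqslant0}(P^nR-\pi_0(R))$ and use $\mathbb E|\mathcal M_N^g|^2\leqslant \operatorname{Lip}(g)^2N\mathcal D_N$.

For the second, condition on $\mathcal F_k$ and let $\|\cdot\|$ be the conditional $L^2$ norm. Put $x=\psi_\eta(X_k)$, $y=\psi(Y_k)$ and $\delta_k=|x-y|$. Then $X_{k+1}=x+\sigma G$ and $Y_{k+1}=y+\sigma G'$, with $G,G'$ conditionally standard Gaussian. Let

$$v_k^2=\sum_{i=0}^d\|\mathcal M^{g_i}_{k+1}-\mathcal M^{g_i}_k\|^2.$$

The coordinate functions give $\sigma\|G-G'\|\leqslant v_k$. Hence $g_0(x+\sigma G)-g_0(y+\sigma G)$ has conditional standard deviation at most $2v_k$. Taking its covariance with $G$ gives

$$\sigma|\nabla Qg_0(x)-\nabla Qg_0(y)|\leqslant2v_k.$$

Since $\nabla^2Qg_0\geqslant c\,g_0^{-3}\,\mathrm{Id}$, the line integral $\int_{[x,y]}g_0^{-3}$ is at most $Cv_k$. By Minkowski's inequality,

$$\|\psi(x+\sigma G)-\psi(y+\sigma G)\|\leqslant a\delta_k+2\int_{[x,y]}\mathbb P(|\zeta+\sigma G|\leqslant M)^{1/2}\,|d\zeta|\leqslant a\delta_k+Cv_k.$$

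It follows that $\|\delta_{k+1}\|\leqslant a\delta_k+C(v_k+\eta)$, and so

$$\mathbb E\delta_{k+1}^2\leqslant a\,\mathbb E\delta_k^2+C(\mathbb Ev_k^2+\eta^2).$$

Also $\delta_0\leqslant C\eta$ and $\|X_{k+1}-Y_{k+1}\|\leqslant\delta_k+v_k$. Summing over $k$ and applying (5) concludes the proof. ∎

By (5), synchronous coupling has bounded variance for $R=b_i$, whatever the drift. A lower bound therefore cannot hold for each observable separately.

## 3 Optimality of the Sticky Rate

### 3.1 Quantitative Results

Let $\mathscr D$ be the set of geodesic distances $\mathsf d$ on $\mathbb R^d$ such that $\mathsf d(x,y)/|x-y|$ is bounded above and away from zero. It contains the distances of all uniformly elliptic and bounded Riemannian metrics. Let $\mathcal W_{p,\mathsf d}$ be the $L^p$ Wasserstein distance built on $\mathsf d$. The *geodesic contraction factor* is

$$\rho=\inf_{\mathsf d\in\mathscr D}\ \sup_{x\neq y}\frac{\mathcal W_{1,\mathsf d}\big(P(x,\cdot),P(y,\cdot)\big)}{\mathsf d(x,y)}.$$

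It depends on $b,\beta,\Delta t$, but not on $F$. Without the word "geodesic", this infimum would always be below one, by [9].

**Theorem 1.** *Let Assumption 1 hold, and fix $\Delta t$ as in Section 2.1.*

*(i) If $\rho<1$, there is $\delta>0$ with the following property. For every $F\in\mathscr F$ and every small $\eta>0$, there is a Markovian coupling such that, for all 1-Lipschitz $R$,*

$$\limsup_{N\to\infty}N\operatorname{Var}\widehat\Psi_{\eta,N}(R)\leqslant C\eta^{-1+\delta}.$$

*(ii) If $\rho>1$, there is an open dense set $\mathscr O\subset\mathscr F$ with the following property. For every $F\in\mathscr O$ there are $c,\eta_0>0$ such that, for $0<\eta\leqslant\eta_0$ and every co-adapted coupling,*

$$\liminf_{N\to\infty}\mathcal V_N\geqslant c/\eta.$$

In case (ii), the upper bound of [5, 6] for sticky coupling thus has the optimal order in $\eta$.

### 3.2 Contracted Norms and Expanded Seminorms

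A *seminorm field* is a function $S(x,z)$ that is a seminorm in $z$ and satisfies, for some $L_S<\infty$,

$$\|S\|:=\sup_x\sup_{|z|=1}S(x,z)<\infty,\qquad |S(x,z)-S(x',z)|\leqslant L_S|x-x'||z|.$$

Let $\mathsf d_S(x,y)$ be the infimum of $\int S(\gamma,\dot\gamma)$ over polygonal paths $\gamma$ from $x$ to $y$. This is a pseudo-distance, and

$$\mathsf d_S(x,y)\leqslant S(y,x-y)+L_S|x-y|^2. \tag{6}$$

It belongs to $\mathscr D$ when $S(x,z)\geqslant c|z|$. Let $\mathscr U_S$ be the set of functions that are 1-Lipschitz for $\mathsf d_S$, and define

$$\mathcal TS(x,z)=\sup_{u\in\mathscr U_S}\nabla Pu(x)\cdot z .$$

The map $\mathcal T$ is monotone and positively homogeneous. By (3), $\mathcal TS$ is a seminorm field with

$$L_{\mathcal TS}\leqslant C\|S\|,\qquad \mathcal TS(x,z)\leqslant\|S\|\,|\nabla\psi(x)z|. \tag{7}$$

**Lemma 1.** *(i) If $\rho<r$, there is a seminorm field with $S(x,z)\geqslant c|z|$ and $\mathcal TS\leqslant rS$.*

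*(ii) If $1<\theta<\rho$, there is a seminorm field with $\|S\|=1$ and $\mathcal TS\geqslant\theta S$.*

*Proof.* (i) Choose $\mathsf d\in\mathscr D$ with contraction factor at most $r$. Let $S(x,z)$ be the supremum of $\nabla Pu(x)\cdot z$ over the functions $u$ that are 1-Lipschitz for $\mathsf d$. This is a seminorm field by (3), and linear functions $u$ show that $S\geqslant c|z|$. Taylor's formula and (6) give

$$\mathsf d_S(x,y)\leqslant r\,\mathsf d(x,y)+C|x-y|^2.$$

Cut a $\mathsf d$-geodesic into $n$ equal pieces, apply this bound to each piece, and let $n\to\infty$. We obtain $\mathsf d_S\leqslant r\,\mathsf d$. Every $u\in\mathscr U_S$ is therefore $r$-Lipschitz for $\mathsf d$, which gives $\mathcal TS\leqslant rS$.

(ii) Define a nondecreasing sequence by $S_0=|z|$ and $S_{n+1}=\max(|z|,\theta^{-1}\mathcal TS_n)$. Put $\lambda_n=\|S_n\|$. By Kantorovich duality,

$$\mathcal W_{1,\mathsf d_{S_n}}\big(P(x,\cdot),P(y,\cdot)\big)\leqslant \mathsf d_{\mathcal TS_n}(x,y)\leqslant\theta\,\mathsf d_{S_{n+1}}(x,y).$$

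Suppose that $(\lambda_n)$ is bounded. Then $\mathsf d_{S_n}$ converges locally uniformly to a distance equivalent to the Euclidean one. Midpoints pass to the limit, so this distance is geodesic. The last inequality also passes to the limit and gives $\rho\leqslant\theta$, a contradiction. Hence $\lambda_n\to\infty$.

By (7), the fields $S_n/\lambda_n$ have uniformly bounded Lipschitz constants. A subsequence converges locally uniformly to a seminorm field $S$. For $|x|\geqslant M$, (7) gives $S_n(x,z)\leqslant\max(1,a\lambda_n)|z|$. For large $n$ the supremum $\lambda_n$ is thus attained in $\{|x|\leqslant M\}$, and so $\|S\|=1$.

Finally, $S_n\leqslant S_{n+1}$ implies

$$S_n/\lambda_n\leqslant\max\big(|z|/\lambda_n,\ \theta^{-1}\mathcal T(S_n/\lambda_n)\big).$$

Fix $(x,z)$. Choose $u_n\in\mathscr U_{S_n/\lambda_n}$ with $u_n(0)=0$, attaining $\mathcal T(S_n/\lambda_n)(x,z)$ up to $1/n$. Along a further subsequence, $u_n$ converges locally uniformly to some $u\in\mathscr U_S$, and $\nabla Pu_n(x)\to\nabla Pu(x)$. Therefore $\theta S(x,z)\leqslant\mathcal TS(x,z)$. ∎

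The field in (ii) may vanish in some directions. The proof of the lower bound allows for this.

### 3.3 Proof of Theorem 1(i)

Fix $\rho<r<r'<1$ and take $S$ from Lemma 1(i). Write $\mathsf d=\mathsf d_S$, and let $S^*(x,\cdot)$ be the norm dual to $S(x,\cdot)$. The key point is that, for this geodesic distance, contraction in $L^1$ improves to contraction in some $L^p$.

**Lemma 2.** *There is $p\in(1,2]$ such that $\mathcal W_{p,\mathsf d}(P(x,\cdot),P(y,\cdot))\leqslant r'\mathsf d(x,y)$ for all $x,y$.*

*Proof.* We use Kuwada's duality [12, Theorem 2.2]. It applies on a proper geodesic space carrying a locally doubling measure with a local Poincaré inequality, to a kernel whose density is continuous in the starting point. These conditions hold for $(\mathbb R^d,\mathsf d)$, Lebesgue measure and $P$. The theorem states that the desired bound is equivalent to

$$|\nabla_{\mathsf d}Pu|\leqslant r'\big(P|\nabla_{\mathsf d}u|^q\big)^{1/q}\quad\text{for all bounded Lipschitz }u,$$

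where $1/p+1/q=1$ and $|\nabla_{\mathsf d}u|$ is the local slope. Here $|\nabla_{\mathsf d}u|=S^*(\cdot,\nabla u)$ wherever $u$ is differentiable.

Fix $x$, let $\gamma$ be the density of $P(x,\cdot)$, and let $q\geqslant2$. Normalize $u$ so that $\int S^*(\cdot,\nabla u)^q\gamma=1$. In particular $\|\nabla u\|_{L^2(\gamma)}\leqslant C$.

Let $\chi_\varepsilon$ be an even mollifier supported in $B(0,\varepsilon)$. Put $u_\varepsilon=\chi_\varepsilon*u$ and $B=B(\psi(x),1/\varepsilon)$. Nearly minimizing paths between points of $B$ stay in a ball $B'=B(\psi(x),C/\varepsilon)$. For $y\in B'$, the regularity of $S$ and Jensen's inequality give

$$S^*(y,\nabla u_\varepsilon(y))\leqslant(1+C\varepsilon)\Big(\int\chi_\varepsilon(y-\cdot)\,S^*(\cdot,\nabla u)^q\Big)^{1/q}\leqslant(1+C\varepsilon)A_\varepsilon^{1/q}.$$

Here $A_\varepsilon$ is $\sup\chi_\varepsilon$ divided by the infimum of $\gamma$ on the $\varepsilon$-neighborhood of $B'$. It does not depend on $x$.

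For $q$ large in terms of $\varepsilon$, the right side is at most $\Lambda=1+2C\varepsilon$. The restriction of $u_\varepsilon$ to $B$ is then $\Lambda$-Lipschitz for $\mathsf d$, and it extends to a function $\tilde u\in\Lambda\mathscr U_S$. Since $\mathcal TS\leqslant rS$, we have $S^*(x,\nabla P\tilde u(x))\leqslant r\Lambda$.

It remains to compare $u$ with $\tilde u$. We have

$$\int(\nabla u-\nabla\tilde u)\,\gamma=\int\nabla u\,\big[\gamma-\chi_\varepsilon*(\gamma\mathbf 1_B)\big]-\int_{B^c}\nabla\tilde u\,\gamma .$$

By (3) and the Cauchy–Schwarz inequality,

$$|\nabla P(u-\tilde u)(x)|\leqslant C\big\|1-\gamma^{-1}\chi_\varepsilon*(\gamma\mathbf 1_B)\big\|_{L^2(\gamma)}+C\int_{B^c}\gamma.$$

This bound does not depend on $x$, $u$ or $q$, and it tends to zero with $\varepsilon$ by dominated convergence. Choosing first $\varepsilon$ and then $q$ gives $S^*(x,\nabla Pu(x))\leqslant r'$. ∎

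The measure $P_\eta(x,\cdot)$ is the translate of $P(x,\cdot)$ by $\eta\Delta tF(x)$. Hence

$$\mathcal W_{p,\mathsf d}\big(P_\eta(x,\cdot),P(y,\cdot)\big)\leqslant r'\mathsf d(x,y)+C\eta.$$

Couple each step by an optimal plan, chosen measurably in $(x,y)$ as in [18, Corollary 5.22]. Then

$$\|\mathsf d(X_{k+1},Y_{k+1})\|_{L^p}\leqslant r'\|\mathsf d(X_k,Y_k)\|_{L^p}+C\eta,$$

so $\mathbb E|X_k-Y_k|^p\leqslant C\eta^p$ for all $k$. Fix $0<\delta<p-1$. Hölder's inequality and the uniform moment bounds give $\mathbb E|X_k-Y_k|^2\leqslant C\eta^{1+\delta}$. Proposition 1 concludes the proof. ∎

### 3.4 Proof of Theorem 1(ii)

Fix $1<\theta<\rho$, take $S$ from Lemma 1(ii), and write $\mathsf d=\mathsf d_S$. Since $\mathcal TS\neq0$, there is $u\in\mathscr U_S$ such that $w=Pu$ is not constant. These objects do not depend on $F$.

The idea is that, under a coupling of small cost, $u(X_k)-u(Y_k)$ must be nearly a function of $Y_k$ alone. It then cannot retain the oscillations of the forcing at the previous step.

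**Step 1: reduction to a stationary coupling.** Take a co-adapted coupling and let $\mathcal D=\liminf_N\mathcal D_N$. Along a subsequence realizing this limit, the Cesàro averages of the laws of $(X_k,Y_k,X_{k+1},Y_{k+1})$ converge weakly to a law $\mu(dx\,dy)\,\mathcal K(x,y;dx'dy')$. We have $\mu\mathcal K=\mu$ and $\int|x-y|^2d\mu\leqslant\mathcal D$.

By the Feller property, $\mathcal K(x,y;\cdot)$ couples $P_\eta(x,\cdot)$ and $P(y,\cdot)$ for $\mu$-almost every $(x,y)$. We modify $\mathcal K$ on a null set so that this holds everywhere. The marginals of $\mu$ are $\pi_\eta$ and $\pi_0$. From now on $(X_k,Y_k)$ denotes this stationary Markov chain, and $\mathcal E=\mathcal D+\eta^2$.

**Step 2: expansion.** By (6), Lemma 1(ii) and Taylor's formula,

$$\theta\,\mathsf d(x,y)\leqslant\sup_{v\in\mathscr U_S}\big[Pv(x)-Pv(y)\big]+C|x-y|^2.$$

Combining this with (3) gives two inequalities. If $X'\sim P_\eta(x,\cdot)$ and $Y'\sim P(y,\cdot)$, then

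$$\theta\,\mathsf d(x,y)\leqslant\mathbb E\,\mathsf d(X',Y')+\eta\Delta t\|F\|_\infty+C|x-y|^2. \tag{8}$$

If $X'\sim P_\eta(x,\cdot)$ and $Y'\sim P_\eta(y,\cdot)$, then

$$\theta\,\mathsf d(x,y)\leqslant\mathbb E\,\mathsf d(X',Y')+C\big(|x-y|^2+\eta^2\big). \tag{9}$$

Let $K_1=\Delta t/(\theta-1)$. Iterating (8) gives, almost surely,

$$\mathsf d(X_0,Y_0)\leqslant K_1\eta\|F\|_\infty+C\sum_{k\geqslant0}\theta^{-k}\,\mathbb E\big[|X_k-Y_k|^2\,\big|\,X_0,Y_0\big]. \tag{10}$$

**Step 3: two forced copies.** We use a doubling argument in the style of Yamada and Watanabe. Disintegrate

$$\mathcal K(x,y;dx'dy')=P(y,dy')\,\mathcal K'(x,y,y';dx').$$

Given $Y_0$, draw $X_0$ and $\widetilde X_0$ independently from $\mu(\cdot\,|Y_0)$. At each step, first draw $Y_{k+1}$ from $P(Y_k,\cdot)$. Then draw $X_{k+1}$ and $\widetilde X_{k+1}$ independently, from $\mathcal K'(X_k,Y_k,Y_{k+1};\cdot)$ and $\mathcal K'(\widetilde X_k,Y_k,Y_{k+1};\cdot)$.

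Both $(X_k,Y_k)$ and $(\widetilde X_k,Y_k)$ have law $\mu$, so $\mathbb E|X_k-\widetilde X_k|^2\leqslant4\mathcal D$. Given the past of the triple, both $X$ and $\widetilde X$ move according to $P_\eta$. By (9),

$$\theta\,\mathbb E\,\mathsf d(X_k,\widetilde X_k)\leqslant\mathbb E\,\mathsf d(X_{k+1},\widetilde X_{k+1})+C\mathcal E.$$

These expectations are bounded in $k$, and $\theta>1$. Hence $\mathbb E\,\mathsf d(X_0,\widetilde X_0)\leqslant C\mathcal E$.

By Jensen's inequality, $u(X_0)-u(Y_0)$ is therefore within $C\mathcal E$, in $L^1$, of its conditional expectation given $Y_0$. By (10), truncating this conditional expectation at $\pm K_1\eta\|F\|_\infty$ adds an error of at most $C\mathcal E$. Using stationarity, we obtain a function $\phi$ with

$$\|\phi\|_\infty\leqslant K_1\eta\|F\|_\infty,\qquad \mathbb E\big|u(X_1)-u(Y_1)-\phi(Y_1)\big|\leqslant C\mathcal E. \tag{11}$$

**Step 4: an oscillating test function.** For $\omega\geqslant1$ we estimate

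$$I=\mathbb E\big[\cos(\omega w(Y_0))\,\big(u(X_1)-u(Y_1)\big)\big]$$

in two ways. Let $P(y,y')$ be the transition density. By (11),

$$|I|\leqslant K_1\kappa_\omega\,\eta\|F\|_\infty+C\mathcal E,\qquad \kappa_\omega=\int\Big|\int\cos(\omega w(y))\,P(y,y')\,\pi_0(dy)\Big|\,dy'.$$

On the other hand, put $\xi=\Delta t\,(\nabla Qu)\circ\psi$. By (3),

$$\mathbb E\big[u(X_1)-u(Y_1)\,\big|\,X_0,Y_0\big]=w(X_0)-w(Y_0)+\eta\,(F\cdot\xi)(Y_0)+O\big(\eta^2+\eta|X_0-Y_0|\big).$$

Moreover,

$$\cos(\omega w(y))\,\big(w(x)-w(y)\big)=\frac{\sin(\omega w(x))-\sin(\omega w(y))}{\omega}+O\big(\omega|x-y|^2\big).$$

The integral of the quotient under $\mu$ depends only on the marginals, so it is bounded by (4). Define

$$\ell_\omega(F)=\int\cos(\omega w)\,F\cdot\xi\,d\pi_0,\qquad \varepsilon_\omega=K_1\kappa_\omega+K_0/\omega.$$

Comparing the two estimates of $I$ gives

$$\eta\,\big(|\ell_\omega(F)|-\varepsilon_\omega\|F\|_\infty\big)\leqslant C\omega\,(\mathcal D+\eta^2). \tag{12}$$

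**Step 5: the set of forcings.** Let $\mathscr O$ be the set of $F\in\mathscr F$ such that $|\ell_\omega(F)|>\varepsilon_\omega\|F\|_\infty$ for some $\omega\geqslant1$. It is open. For $F\in\mathscr O$ and small $\eta$, (12) gives $\mathcal D\geqslant c\eta$. Proposition 1 then gives the variance bound.

It remains to prove density. The function $Qu$ is real analytic and not constant, and $\psi$ is a diffeomorphism. Hence $\nabla w\neq0$ almost everywhere, and $w$ maps absolutely continuous measures to absolutely continuous measures. By the Riemann–Lebesgue lemma, $\int f\cos(\omega w)\,d\pi_0\to0$ as $\omega\to\infty$, for every $f\in L^1(\pi_0)$.

It follows that $\ell_\omega(F)\to0$ for fixed $F$, and that $\varepsilon_\omega\to0$ by dominated convergence. The fields $F_\omega=\cos(\omega w)\,\xi$ belong to $\mathscr F$, are uniformly bounded, and satisfy

$$\ell_\omega(F_\omega)\longrightarrow\tfrac12\pi_0(|\xi|^2)>0.$$

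For any $F\in\mathscr F$ and any $t>0$, we thus have $F+tF_\omega\in\mathscr O$ when $\omega$ is large. ∎

## 4 Landscapes with Three Traps

### 4.1 Quantitative Results

**Definition.** A Markov kernel $\Pi$ on $\mathbb R^d$ has *three traps* if there are disjoint closed balls $D_1,D_2,D_3$, nonempty compact sets $A_j\subset\operatorname{int}D_j$, and numbers $p_1,p_2$ with $p_1+p_2>3/2$, such that for each $j$

$$\Pi(x,A_j)\geqslant p_1\quad(x\in A_j),\qquad \Pi\Big(y,\bigcup_{i\neq j}A_i\Big)\geqslant p_2\quad(y\in\partial D_j).$$

The situation described in the introduction corresponds to $p_1\approx1$ and $p_2\approx2/3$. The property is stable under uniformly small changes of $\Pi$ in total variation, so it requires no symmetry.

For an example in dimension $d\geqslant2$, let $o_1,o_2,o_3$ be equally spaced points on the unit circle of a coordinate plane. Let $\chi$ be smooth, with $\chi'<0$ on $[0,1)$ and $\chi=0$ on $[1,\infty)$. Set

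$$U(x)=\frac{|x|^2}2-H\sum_{j=1}^3\chi\Big(\frac{|x-o_j|^2}{r_0^2}\Big). \tag{13}$$

The drift $b=-\nabla U$ satisfies Assumption 1.

**Theorem 2.** *Let Assumption 1 hold, with $\Delta t$ as in Section 2.1.*

*(i) If $d=1$, then $\rho<1$, and the coupling in Theorem 1(i) can be taken to be synchronous.*

*(ii) If $P^n$ has three traps for some $n$, then $\rho^n\geqslant2(p_1+p_2-1)>1$.*

*(iii) For every $d\geqslant2$ and $\beta>0$, there are $r_0,H,t_\star>0$ such that, for the potential (13), the kernel $\mathcal P^0_{t_\star}$ has three traps. So does $P^{\lfloor t_\star/\Delta t\rfloor}$ for all small $\Delta t$.*

In dimension one, synchronous coupling thus beats the order $\eta^{-1}$ however many wells there are. For the potential (13), no distance in $\mathscr D$ gives the chain positive coarse Ricci curvature, although the concave distances of [9] do.

The next result shows that the lower bound is not an effect of the discretization. A continuous-time coupling is *co-adapted* if $X$ solves (1), $Y$ solves (1) with $\eta=0$ and noise $\widetilde W$, and $W,\widetilde W$ are Brownian motions in a common filtration. We take $X_0=Y_0=x_0$ and set

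$$\widehat\Psi_{\eta,t}(R)=\frac1{\eta t}\int_0^t\big[R(X_s)-R(Y_s)\big]\,ds.$$

**Theorem 3.** *Let $b=-\nabla U$ satisfy Assumption 1, and suppose that $\mathcal P^0_{t_\star}$ has three traps for some $t_\star>0$. There are $\delta>0$ and a nonconstant eigenfunction $f\in L^2(\nu_0)$ of $\mathcal L_0$ with the following property. For every $F\in\mathscr F$ such that*

$$\int f\,F\cdot\nabla f\,d\nu_0\neq0, \tag{14}$$

*there are $c,\eta_0>0$ such that, for $0<\eta\leqslant\eta_0$ and every co-adapted coupling,*

$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb P\big(|X_s-Y_s|\geqslant\delta\big)\,ds\geqslant c\eta,\qquad \liminf_{t\to\infty}\ t\sum_{i=0}^d\operatorname{Var}\widehat\Psi_{\eta,t}(-\mathcal L_0g_i)\geqslant\frac c\eta .$$

Condition (14) excludes only a closed hyperplane of $\mathscr F$. When the eigenvalue of $f$ is simple, it says that the forcing shifts this relaxation rate at first order. The first bound shows that macroscopic separations during a fraction of time of order $\eta$ cannot be avoided.

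### 4.2 Proof of Theorem 2

(i) The map $\psi$ is increasing, so $P$ preserves nondecreasing functions. With $c$ as in (2) and $e^{-c}<r<1$, define $\varphi$ up to a constant by

$$\varphi'=\sum_{n\geqslant0}r^{-n}(P^n\mathrm{id})'.$$

Then $1\leqslant\varphi'\leqslant C$ and $(P\varphi)'\leqslant r\varphi'$. The distance $|\varphi(x)-\varphi(y)|$ belongs to $\mathscr D$. Synchronous coupling preserves order, so it contracts this distance in mean by the factor $r$.

Every geodesic distance on the line has the form $|\varphi(x)-\varphi(y)|$ with $\varphi$ increasing. The monotone plan is therefore optimal in Section 3.3. For two Gaussians of equal variance, this plan is the synchronous one.

(ii) Let $\mathsf d\in\mathscr D$ have contraction factor $r$. Let $\ell=\min_j\mathsf d(A_j,\partial D_j)>0$, attained at $x\in A_j$ and $y\in\partial D_j$. A geodesic from $A_j$ to another trap $A_i$ leaves $D_j$ and later enters $D_i$, so $\mathsf d(A_j,A_i)\geqslant2\ell$.

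Under any coupling of $P^n(x,\cdot)$ and $P^n(y,\cdot)$, with probability at least $p_1+p_2-1$ the first point lies in $A_j$ and the second in another trap. Hence

$$2\ell\,(p_1+p_2-1)\leqslant\mathcal W_{1,\mathsf d}\big(P^n(x,\cdot),P^n(y,\cdot)\big)\leqslant r^n\ell.$$

(iii) Take $D_j=\overline B(o_j,1/2)$ and $A_j=\overline B(o_j,r_0)$, with $r_0<1/4$. Fix a small $\varepsilon>0$. Until its first visit to $A=\bigcup_jA_j$, the diffusion is an Ornstein–Uhlenbeck process, whatever the value of $H$.

Choose $t_0$ so that the law of this Ornstein–Uhlenbeck process at time $t_0$ is within $\varepsilon$ of equilibrium in total variation, from every starting point in $\bigcup_j\partial D_j$. Points are polar when $d\geqslant2$. We can therefore choose $r_0$ so that $A$ is hit before $t_0$ with probability at most $\varepsilon$, uniformly over these starting points.

From equilibrium, each $A_j$ is hit first with probability $1/3$, by symmetry and recurrence. Hence there is $t_\star>1$, independent of $H$, with the following property. From any point of $\partial D_j$, the diffusion reaches $\bigcup_{i\neq j}A_i$ before time $t_\star-1$ with probability at least $2/3-4\varepsilon$.

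We now choose $H$. On $\{r_0/2\leqslant\varrho_t\leqslant2r_0\}$, the radius $\varrho_t=|X_t-o_j|$ satisfies

$$d\varrho_t\leqslant\big(C-H\vartheta(\varrho_t)\big)\,dt+\sqrt{2/\beta}\,dB_t .$$

Here $B$ is a scalar Brownian motion, $C$ does not depend on $H$, and $\vartheta\geqslant0$ is continuous and positive on $(0,r_0)$.

Drop the term in $H$ and compare with a Brownian motion with drift $C$. This gives $\zeta\in(0,r_0/4)$, independent of $H$, such that from any point of $A_j$ the process enters $\{\varrho\leqslant r_0-2\zeta\}$ before time $1$ with probability at least $1-\varepsilon$.

For large $H$, an upcrossing of $[r_0-2\zeta,r_0-\zeta]$ before time $t_\star$ requires

$$\sqrt{2/\beta}\,(B_t-B_s)\geqslant\zeta+cH(t-s)\quad\text{for some }s<t\leqslant t_\star.$$

By continuity of Brownian paths, the probability of this event tends to zero as $H\to\infty$. For large $H$, the diffusion started in $A_j$ therefore stays in $\operatorname{int}A_j$ throughout $[1,t_\star]$ with probability at least $1-2\varepsilon$.

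By the strong Markov property, $\mathcal P^0_{t_\star}$ has three traps with $p_1=1-2\varepsilon$ and $p_2=(2/3-4\varepsilon)(1-2\varepsilon)$. These bounds hold even with the target sets replaced by their interiors.

Finally, $P^{\lfloor t_\star/\Delta t\rfloor}(x_{\Delta t},\cdot)$ converges weakly to $\mathcal P^0_{t_\star}(x,\cdot)$ whenever $\Delta t\to0$ and $x_{\Delta t}\to x$. The portmanteau theorem and compactness give the claim for the chain. ∎

### 4.3 Proof of Theorem 3

For small $|\eta|$, the Kantorovich contraction of [8] and the Bismut gradient bound give

$$\operatorname{Lip}(\mathcal P_t^\eta u)\leqslant Ce^{-ct}\min\big\{\operatorname{Lip}(u),\ t^{-1/2}\|u\|_\infty\big\}. \tag{15}$$

Write $\mathcal P_t=\mathcal P^0_t$, and let a dot denote the derivative in $\eta$ at zero. By (15) and Duhamel's formula, $\eta\mapsto\mathcal P^\eta_t$ is $C^1$ in operator norm on bounded functions, with

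$$\dot{\mathcal P}_t=\int_0^t\mathcal P_s\,(F\cdot\nabla)\,\mathcal P_{t-s}\,ds.$$

For bounded $u$, put $\hat u=\int_0^\infty(\mathcal P_tu-\nu_0(u))\,dt$. Then $\|\nabla\hat u\|_\infty\leqslant C\|u\|_\infty$ and $\nu_\eta(u)-\nu_0(u)=\eta\,\nu_\eta(F\cdot\nabla\hat u)$. So $\eta\mapsto\nu_\eta$ is differentiable at zero in total variation, with $\dot\nu(u)=\nu_0(F\cdot\nabla\hat u)$.

Under Assumption 1, $\mathcal L_0$ is self-adjoint on $L^2(\nu_0)$ and has discrete spectrum. In particular, the spectral gap gives $|\dot\nu(u)|\leqslant C\|u\|_{L^2(\nu_0)}$.

**Step 1: an observable determined by the dynamics.** Since $p_1+p_2>3/2$, we can choose

$$1-2p_2<\alpha_-<\alpha_+<2p_1-1,\qquad \alpha_+-\alpha_->1.$$

Let $\Gamma:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $\alpha_-$ and to $1$ above $\alpha_+$, with $\kappa=\|\Gamma'\|_\infty<1$. Let $s_j$ equal $1$ on $D_j$ and $-1$ elsewhere. The map

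$$u\longmapsto\sum_{j=1}^3\mathbf 1_{D_j}\,\Gamma\big(\mathcal P^\eta_{t_\star}(s_ju)\big)$$

is a $\kappa$-contraction for the uniform norm, and it is $C^1$ in $(\eta,u)$. Its fixed point $u^\eta$ takes values in $[0,1]$ and is $C^1$ in $\eta$. Put $w_j^\eta=\mathcal P^\eta_{t_\star}(s_ju^\eta)$.

Suppose that $0\leqslant u\leqslant1$ and $u=1$ on $A_1\cup A_2\cup A_3$. Then

$$\mathcal P_{t_\star}(s_ju)\geqslant2p_1-1\ \text{ on }A_j,\qquad \mathcal P_{t_\star}(s_ju)\leqslant1-2p_2\ \text{ on }\partial D_j.$$

The first bound shows that this closed class of functions is preserved when $\eta=0$. So $u^0=1$ on the traps, and the second bound gives $w_j^0<\alpha_-$ on $\partial D_j$.

By continuity there is $\delta>0$, independent of $F$, such that for small $\eta$ the function $u^\eta$ vanishes within distance $\delta$ of each $\partial D_j$. In particular $u^0$ is Lipschitz and not constant.

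**Step 2: close trajectories must agree on this observable.** Define

$$\Xi(x,y)=\sum_{j=1}^3\big|(\mathbf 1_{D_j}u^\eta)(x)-(\mathbf 1_{D_j}u^0)(y)\big|\leqslant2,\qquad \Xi_t=\Xi(X_t,Y_t).$$

Let $\Sigma$ be the set of pairs $(x,y)$ with $|x-y|\geqslant\delta$ and at least one point in $\bigcup_jD_j$. If $(X_t,Y_t)\notin\Sigma$ and $\Xi_t\neq0$, both points lie in the same ball $D_j$. In that case, since the coupling is co-adapted,

$$\Xi_t\leqslant\kappa\big|w^\eta_j(X_t)-w^0_j(Y_t)\big|=\kappa\Big|\mathbb E\big[(s_ju^\eta)(X_{t+t_\star})-(s_ju^0)(Y_{t+t_\star})\,\big|\,\mathcal F_t\big]\Big|\leqslant\kappa\,\mathbb E[\Xi_{t+t_\star}\,|\,\mathcal F_t].$$

Hence $\mathbb E\,\Xi_t\leqslant\kappa\,\mathbb E\,\Xi_{t+t_\star}+2\,\mathbb P((X_t,Y_t)\in\Sigma)$. Averaging in time gives

$$(1-\kappa)\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E\,\Xi_s\,ds\leqslant2\liminf_{t\to\infty}\frac1t\int_0^t\mathbb P\big((X_s,Y_s)\in\Sigma\big)\,ds. \tag{16}$$

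**Step 3: the forcing changes its autocovariance.** Let $v^\eta=u^\eta-\nu_\eta(u^\eta)$ and $\mathcal C_\eta(\tau)=\nu_\eta(v^\eta\,\mathcal P^\eta_\tau v^\eta)$. We have $|u^\eta(X_s)-u^0(Y_s)|\leqslant\Xi_s$, and each marginal converges to equilibrium. Therefore, for every $\tau\geqslant0$,

$$|\mathcal C_\eta(\tau)-\mathcal C_0(\tau)|\leqslant4\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E\,\Xi_s\,ds. \tag{17}$$

With $v=v^0$ and scalar products in $L^2(\nu_0)$, reversibility gives

$$\dot{\mathcal C}(\tau)=\dot\nu(v\,\mathcal P_\tau v)+2\langle\dot v,\mathcal P_\tau v\rangle+\int_0^\tau\langle\mathcal P_sv,\,F\cdot\nabla\mathcal P_{\tau-s}v\rangle\,ds.$$

Let $\lambda>0$ be the smallest eigenvalue of $-\mathcal L_0$ on whose eigenspace $v$ has a nonzero projection. Call this projection $f$; it does not depend on $F$. Since $v\in H^1(\nu_0)$, there is $\lambda'>\lambda$ with

$$\|\mathcal P_sv-e^{-\lambda s}f\|_{H^1(\nu_0)}\leqslant Ce^{-\lambda's}.$$

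Consequently

$$\dot{\mathcal C}(\tau)=\tau e^{-\lambda\tau}\langle f,F\cdot\nabla f\rangle+O(e^{-\lambda\tau}).$$

Under (14), we can fix $\tau$ with $\dot{\mathcal C}(\tau)\neq0$. By (17), the right side of (16) is then at least $c\eta$ for small $\eta$. This proves the first bound.

**Step 4: the variance.** Set

$$\mathcal M^g_t=\sqrt{2/\beta}\int_0^t\big(\nabla g(X_s)\cdot dW_s-\nabla g(Y_s)\cdot d\widetilde W_s\big).$$

Itô's formula gives

$$\eta t\,\widehat\Psi_{\eta,t}(-\mathcal L_0g_i)=\mathcal M^{g_i}_t+\eta\int_0^t(F\cdot\nabla g_i)(X_s)\,ds-\big[g_i(X_t)-g_i(Y_t)\big].$$

As in (5), the bound (15) shows that the last two terms have standard deviation at most $C(\eta\sqrt t+1)$. Moreover,

$$\sqrt{2/\beta}\int_0^t\big(\nabla g_0(X_s)-\nabla g_0(Y_s)\big)\cdot dW_s=\mathcal M^{g_0}_t-\sum_{i=1}^d\int_0^t\partial_ig_0(Y_s)\,d\mathcal M^{g_i}_s .$$

Since $\nabla^2g_0\geqslant g_0^{-3}\,\mathrm{Id}$, the quantity $|\nabla g_0(x)-\nabla g_0(y)|$ is bounded away from zero on $\Sigma$. Itô's isometry and $|\nabla g_0|\leqslant1$ now yield

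$$\frac1t\int_0^t\mathbb P\big((X_s,Y_s)\in\Sigma\big)\,ds\leqslant C\Big(\eta^2t\sum_{i=0}^d\operatorname{Var}\widehat\Psi_{\eta,t}(-\mathcal L_0g_i)+\eta^2+\frac1t\Big).$$

The second bound follows from Step 3. ∎

## 5 Extensions and Perspectives

- **The critical case.** Theorem 1 says nothing when $\rho=1$.
- **The exponent when $\rho<1$.** We do not identify the best $\delta$. For $d\geqslant2$, the coupling in Theorem 1(i) is defined through optimal transport and is not a practical algorithm.
- **Small time steps.** The constants in Theorem 1 may depend on $\Delta t$. In continuous time we prove only the lower bound, and only for gradient drifts with three traps.
- **Other estimators.** The lower bounds concern co-adapted couplings of one forced and one unforced trajectory. They do not apply to couplings that look ahead, or to weighted estimators such as the likelihood ratio method [16].
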